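\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Localization of two radioactive sources from equivariant estimators of
the arrival times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sources on the plane are observed by $K$ detectors, which record Poisson
processes with intensities of order $n$. The fronts of the signals have order
$\kappa\neq1/2$. The amplitudes are known constants, the two fronts are
separated at every detector, and the configuration is uniformly identifiable.
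Estimation from the complete records is compared with two-step estimation, in
which each detector reports only its estimates of the two arrival times. The
reports are exact real numbers. Their error is supposed to have a law which does
not depend on the arrival times, and a mean size of the optimal order. The order
of the minimax risk of both methods is found for large $n$, uniformly in $K$.
For smooth and change-point fronts the two orders coincide. For cusp-type fronts
($0<\kappa<1/2$) the best two-step method loses the factor
$\min\bigl\{K^{(1-2\kappa)/(4\kappa+2)},n^{2\kappa/(2\kappa+1)^2}\bigr\}$. It is
also shown that in the cusp case the limit law of any regular estimator of the
arrival times, if it has a first moment, has finite Fisher information, although
the Fisher information of the model is infinite.
\end{abstract}

\noindent MSC 2020 Classification: 62F12, 62C20, 62B10, 60G55.

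\noindent\textsl{Key words: Poisson process, source localization, cusp-type
singularity, equivariant estimator, minimax lower bound.}

\section{Introduction}

Consider two radioactive sources observed by $K$ detectors on the plane. Each
detector records a Poisson process whose intensity, of order $n$, rises when a
signal reaches it. The positions of the sources enter the model only through
these arrival times. They can be estimated \emph{directly}, from all the
records, or \emph{in two steps}: every detector estimates its two arrival times,
and the positions are computed from these $2K$ numbers. The problem is to find
how much accuracy the second method must lose.

The comparison of these two methods is a familiar question in signal processing,
see, e.g.,~\cite{W04}. For Poisson observations, direct estimators were studied
in~\cite{CDK20,CK20,FKT20} for one source, and by Chernoyarov, Dachian,
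Farinetto and Kutoyants~\cite{CDFK} for two sources. If the front of the signal
behaves as $t^\kappa$, the optimal error has order $\varphi_n=n^{-1/2}$ in the
smooth case $\kappa>1/2$. It has order $\varphi_n=n^{-1/(2\kappa+1)}$ in the
cusp case $0<\kappa<1/2$ and in the change-point case $\kappa=0$. Two-step least
squares estimators for one source were studied in~\cite{CDFK22,CK20}, and the
last section of~\cite{CDFK} proposes the two-step approach for two sources. In
all these works $K$ is fixed, so a loss which depends on $K$ is hidden in the
constants.

In the present work $K$ is arbitrary. In the first step we admit every estimator
whose error has mean size $O(\varphi_n)$ and a law which does not depend on the
arrival times. This is the usual model ``measured time $=$ true time $+$
noise'', with the law of the noise left to the choice of the statistician. The
second step is unrestricted. For constant amplitudes, separated fronts and
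uniformly identifiable configurations, we obtain the following orders of the
minimax error (Theorem~\ref{T3}).
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c}
fronts & direct & two-step\\ \hline
smooth & $(nK)^{-1/2}$ & $(nK)^{-1/2}$\\
cusp & $(nK)^{-\frac1{2\kappa+1}}$ &
$\min\bigl\{n^{-\frac1{2\kappa+1}}K^{-\frac12},\
n^{-\frac1{(2\kappa+1)^2}}K^{-\frac1{2\kappa+1}}\bigr\}$\\
change-point & $(nK)^{-1}$ & $(nK)^{-1}$
\end{tabular}
\end{center}
The direct rates are those one expects from the results for fixed $K$. The main
result is the two-step rate in the cusp case: there is no loss of order at
either end of the scale of regularity, and a polynomial loss in between. The
estimator of the arrival time used to attain this rate reports the time of one
recorded event, chosen at random near a preliminary estimate.

The lower bound follows from a sharp inequality for the law of the error
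(Theorems~\ref{T1} and~\ref{T2}). As $n\to\infty$, it shows that in the cusp
case a regular estimator cannot retain the singularity of the model: its limit
law, if it has a first moment, has finite Fisher information
(Theorem~\ref{T4}). This applies to the limit laws of the maximum likelihood
estimator (MLE) and of the Bayesian estimators (BEs), which are the functionals
of fractional Brownian motion studied in~\cite{D03,DKKN18,KKNH18}.

The closest lower bounds known to us concern messages of limited length,
see~\cite{BHO20} for regular models, \cite{VV} for a non-regular one,
and~\cite{W26} for localization. In our problem the length of a report is not
limited, and the loss is caused by equivariance. We borrow from~\cite{BHO20} the
idea of bounding a conditional mean of a score through the tails of its
one-dimensional projections. Since the cusp model has no square integrable
score, we apply it to second differences of the likelihood. We combine it with
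two classical arguments, the proof of Bernstein's theorem on absolutely
convergent Fourier series~\cite{Z59} and Marchaud's inequality~\cite{DL93}.

\section{Main results}

\subsection{Model of observations}

We use the model of~\cite{CDFK} with constant amplitudes. The detectors are at
known points $D_1,\ldots,D_K\in\RR^2$, and the unknown positions of the sources
form the vector $\vartheta=(\vartheta^{(1)},\vartheta^{(2)})\in\Theta\subset
\RR^4$. The signals reach the $k$-th detector at the times
\[
\tau_k(\vartheta)=\nu^{-1}\bigl(|D_k-\vartheta^{(1)}|,\,
|D_k-\vartheta^{(2)}|\bigr)\in\RR^2 ,
\]
where $\nu>0$ is the speed of propagation and $|\cdot|$ is the Euclidean norm.
Note that $|\tau_k(\vartheta)-\tau_k(\vartheta')|\leq
\nu^{-1}|\vartheta-\vartheta'|$. For $\tau=(\tau^{(1)},\tau^{(2)})$, let
$\Pb_{k,\tau}$ be the law of the Poisson process on $[0,T]$ with intensity
$n\lambda_k(\tau,t)$, where $n\geq1$,
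\[
\lambda_k(\tau,t)=\lambda_0+S_{1,k}\,\psi(t-\tau^{(1)})
+S_{2,k}\,\psi(t-\tau^{(2)}),\qquad
\psi(t)=\begin{cases}\min\{t/\delta,1\}^\kappa,&t>0,\\0,&t\leq0,\end{cases}
\]
and $\lambda_0,\delta>0$. The records $X_1,\ldots,X_K$ are independent, and
$X_k$ has the law $\Pb_{k,\tau_k(\vartheta)}$.

\medskip\noindent\textit{Conditions $\mathscr A$.}
\begin{description}
\itshape
\item[$\mathscr A_1$.] We have $\kappa\geq0$ and $\kappa\neq1/2$. The amplitudes
are known, and $0<S_*\leq S_{i,k}\leq S^*$. The set $\Theta$ is nonempty, open
and bounded.
\item[$\mathscr A_2$.] (Separated fronts) For every $k$ there is $T_k\in(0,T)$
such that $\tau_k(\Theta)\subset\TT_k$, where $\TT_k$ is either
$(0,T_k-\delta)\times(T_k,T-\delta)$ or $(T_k,T-\delta)\times(0,T_k-\delta)$.
\item[$\mathscr A_3$.] (Uniform identifiability) For some $c_0>0$ and all
$\vartheta,\vartheta'\in\Theta$,
\[
\frac1K\sum_{k=1}^K|\tau_k(\vartheta)-\tau_k(\vartheta')|\geq
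c_0\,|\vartheta-\vartheta'| .
\]
\end{description}

The letters $c,C$ denote positive constants which may change from line to line.
They depend only on $\kappa,\delta,T,\nu,\lambda_0,S_*,S^*,c_0$ and $\Theta$. In
particular, they do not depend on $n$ or $K$.

Here is an example in which the conditions hold with the same constants for all
$K\geq3$. Let $\Theta$ be the product of two small discs. Take three
non-collinear points outside the discs, such that the distances from each of
them to the two centers differ by more than $\nu\delta$. Place all the detectors
near these points, at least $\lfloor K/3\rfloor$ near each. Then $\mathscr A_2$
holds if $T$ is large. The function $D\mapsto|D-s|^2-|D-s'|^2$ is affine, with
gradient of length $2|s-s'|$. Hence its absolute value is at least $c|s-s'|$ at
one of any three detectors taken from different groups, and $\mathscr A_3$
follows.

Introduce the notations
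\[
\gamma=\min\{2\kappa+1,2\},\qquad \varphi=\varphi_n=n^{-1/\gamma},\qquad
\rho_n(u)=u^2+\varphi_n^{\gamma-1}u^\gamma .
\]
Thus $n\varphi^\gamma=1$ and $n\varphi\geq1$. The Hellinger distance is defined
by $\He^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. It dominates the
total variation distance, it does not increase under taking a statistic, and its
square is subadditive over products. For a law $G$, we denote by $G_x$ its
translation by the vector $x$.

All statistics may be randomized. The auxiliary random variables of the
detectors are independent and are not reported. When only one detector is
considered, we omit the index~$k$.

\begin{definition}
Let $\TT\subset\RR^2$ and $A\geq2$. An $\RR^2$-valued statistic $Y$ of one
record belongs to the class $\mathscr E(\TT,A)$ if the law $G$ of
$\varphi_n^{-1}(Y-\tau)$ under $\Pb_\tau$ is the same for all $\tau\in\TT$, and
$\int|x|\dd G(x)\leq A$. We say that $Y$ is equivariant (in law), and call $G$
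its error law.
\end{definition}

We will use the following elementary estimates. Put $d_h(t)=\psi(t-h)-\psi(t)$.
Then
\begin{equation}\label{psi}
c\min\{|x|^\gamma,|x|\}\leq n\int_\RR d_{\varphi x}(t)^2\dd t\leq C|x|^\gamma,
\qquad x\in\RR .
\end{equation}
The upper bound is immediate for $\kappa=0$. For $0<\kappa<1/2$ it follows from
$|d_h(t)|\leq C|h|(|h|+|t|)^{\kappa-1}$, and for $\kappa>1/2$ from $\psi'\in
L^2$. For the lower bound, let $h>0$. If $\kappa<1/2$, we integrate over $[0,h]$
only. If $\kappa>1/2$, we use $\int d_h=-h$, which gives $\int d_h^2\geq
h^2/(h+\delta)$ by the Cauchy--Schwarz inequality.

We write $\mu(f)=\int f\dd\mu$. Let $L$ be the likelihood ratio of the Poisson
process with intensity measure $(1+f)\mu$ with respect to the one with intensity
measure $\mu$. Here $1+f$ is bounded and bounded away from zero, and $f$
vanishes outside a set of finite measure. By the exponential formula for Poisson
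processes (see, e.g.,~\cite{Kut98}), under the second law
\begin{equation}\label{mom}
\Ex L^s=\exp\bigl\{\mu\bigl((1+f)^s-1-sf\bigr)\bigr\},\qquad s\in\RR .
\end{equation}
For $s=1/2$ the exponent equals $-\frac12\mu\bigl((\sqrt{1+f}-1)^2\bigr)$.
Together with~\eqref{psi}, this gives for $x\in\RR^2$
\begin{align}
\He^2(\Pb_\tau,\Pb_{\tau+\varphi x})&\leq C|x|^\gamma,\label{Hup}\\
\He^2(\Pb_{k,\tau},\Pb_{k,\tau+\varphi x})&\geq c\,(|x|\wedge1)^\gamma\qquad
\text{if }\tau,\ \tau+\varphi x\in\TT_k .\label{Hlow}
\end{align}
In~\eqref{Hlow} we used that the two fronts move inside the disjoint intervals
$(0,T_k)$ and $(T_k,T)$.

\subsection{Information contained in the estimated arrival times}

In the cusp case, the following theorem improves~\eqref{Hup} by the factor
$|x|^{1-2\kappa}+\varphi_n^{2\kappa}$. The fronts need not be separated, and
equivariance is required only locally.

\begin{theorem}\label{T1}
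Assume $\mathscr A_1$. Let $\TT=\tau^\circ+\varphi_n[-2,2]^2$, and let
$Y\in\mathscr E(\TT,A)$ have the error law $G$. Then
\[
\He^2(G,G_x)\leq C\,(\ln A)^2\,\rho_n(|x|),\qquad x\in\RR^2 .
\]
\end{theorem}

\begin{proof}
If $\gamma=1$ or $\gamma=2$, then $u^\gamma\leq\rho_n(u)$, and the claim follows
from~\eqref{Hup} and $\He^2\leq2$. So let $0<\kappa<1/2$.

Fix $i\in\{1,2\}$ and let $e$ be the $i$-th coordinate vector. We move only the
$i$-th front. For $\theta\in[-2,2]$ put
\[
\Lambda_\theta(t)=\lambda(\tau^\circ+\varphi\theta e,t),\qquad
\mu_\theta(\mathrm dt)=n\Lambda_\theta(t)\dd t,\qquad \pi_\theta=X-\mu_\theta ,
\]
where the measures are on $[0,T]$. Let $\Pb_\theta$ be the corresponding law,
and $L_\theta=\mathrm d\Pb_\theta/\mathrm d\Pb_0$. For random variables,
$\|\cdot\|_p$ is the norm of $L^p(\Pb_0)$. For functions, $\|\cdot\|$ is the
$L^2$ norm with respect to the Lebesgue measure.

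Fix $0<u\leq1/2$ and put $h=\varphi u$ and $\chi=d_h+d_{-h}$. We have
\begin{equation}\label{chi}
\sup_t|d_h(t)|\leq Ch^\kappa,\qquad \int_\RR\chi^2\dd t\leq Ch^{2\kappa+1},\qquad
\int_\RR|\chi|\dd t\leq Ch^{\kappa+1},
\end{equation}
and these bounds hold for every $h>0$. To check the last one, note that $\chi=0$
on $(-\infty,-h]$, that $\chi\leq0$ on $[h,\infty)$ because $\psi$ is concave on
$[0,\infty)$, and that $\int\chi=0$. Hence $\int|\chi|\leq2\int_{-h}^h|\chi|$.
Introduce the notations
\begin{gather*}
\chi_\theta(t)=\Lambda_{\theta+u}(t)+\Lambda_{\theta-u}(t)-2\Lambda_\theta(t)
=S_i\,\chi(t-\tau^{\circ(i)}-\varphi\theta),\qquad
\xi_\theta=\pi_0(\chi_\theta/\Lambda_0),\\
\varepsilon(u)=u^{1+\kappa/2}+\varphi^\kappa u^{\kappa+1/2},\qquad
\ell_N=1+\frac{\ln N}{\ln(1/u)},\qquad m=\frac8\kappa,\qquad
\frac1q=\frac12-\frac\kappa4 .
\end{gather*}
Let $w_0,w_1,\ldots$ be the Walsh basis of $L^2[0,1]$. These functions take the
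values $\pm1$, and the first $2^j$ of them span the functions which are constant
on the dyadic intervals of length $2^{-j}$. Put $B_0=\{0\}$ and
$B_j=\{2^{j-1},\ldots,2^j-1\}$ for $j\geq1$.

We need three lemmas. The first one will allow us to replace the varying measure
$\Pb_\theta$ by $\Pb_0$.

\begin{lemma}\label{L1}
Put $\hat L_l=\int_0^1L_\theta w_l(\theta)\dd\theta$,
$b_j=\bigl(\sum_{l\in B_j}\hat L_l^2\bigr)^{1/2}$ and
$M=\esssup_{0\leq\theta\leq1}L_\theta^{-1/2}$. Then
\[
\|b_j\|_q\leq C\,2^{-j(1+\kappa)/2},\qquad \|M\|_m\leq C .
\]
\end{lemma}

\begin{proof}
Let $\theta,\theta'\in[0,1]$, $y=|\theta-\theta'|$ and
$f_\theta=\Lambda_\theta/\Lambda_0-1$. By~\eqref{psi} we have
$\mu_0(f_\theta^2)\leq C$, so~\eqref{mom} gives $\Ex_0L_\theta^s\leq C_s$ for
every real $s$. Further,
\[
\ln L_\theta=\pi_0\bigl(\ln(1+f_\theta)\bigr)
-\mu_0\bigl(f_\theta-\ln(1+f_\theta)\bigr).
\]
The increment of the nonrandom term is at most
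$C\mu_0\bigl(|f_\theta-f_{\theta'}|(|f_\theta|+|f_{\theta'}|)\bigr)\leq
Cy^{\kappa+1/2}$ in absolute value. The increment of the random term is
$\pi_0(g)$, where $|g|\leq Cy^\kappa$ and $\mu_0(g^2)\leq Cy^{2\kappa+1}$. Its
second moment is $\mu_0(g^2)$, and its fourth moment is
$\mu_0(g^4)+3\mu_0(g^2)^2\leq Cy^{4\kappa+1}$. Thus
\[
\|\ln L_\theta-\ln L_{\theta'}\|_p\leq Cy^{\kappa+1/p}
\]
for $p=2$ and $p=4$, and by interpolation for all $p\in[2,4]$. Take
$1/p=(1-\kappa)/2$, so that $p>q$. Since
$|L_\theta^s-L_{\theta'}^s|\leq|s|\,|\ln L_\theta-\ln L_{\theta'}|\,
(L_\theta^s+L_{\theta'}^s)$, H\"older's inequality yields
\[
\|L_\theta^s-L_{\theta'}^s\|_q\leq C_s\,|\theta-\theta'|^{(1+\kappa)/2}.
\]
Define $b_j(s)$ as $b_j$, with $L^s$ in place of $L$. For $j\geq1$, Bessel's
inequality gives $b_j(s)^2\leq\int_0^1(L_\theta^s-L_{[\theta]}^s)^2\dd\theta$,
where $[\theta]$ is the left end of the dyadic interval of length $2^{1-j}$
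containing $\theta$. By Minkowski's inequality,
$\|b_j(s)\|_q\leq C_s2^{-j(1+\kappa)/2}$. This also holds for $j=0$, and $s=1$
gives the first claim. The essential supremum of $L^s$ does not exceed the sum
of the absolute values of its Walsh coefficients. Hence
$\Ex_0\esssup L^s\leq\sum_j2^{j/2}\,\Ex_0b_j(s)\leq C_s$, and $s=-m/2$ gives the
second claim.
\end{proof}

\begin{lemma}\label{L2}
For any nonrandom functions $\alpha_1,\ldots,\alpha_N$ in the unit ball of
$L^2[0,1]$,
\[
\biggl\|\max_{z\leq N}\Bigl|\int_0^1\alpha_z(\theta)\,\xi_\theta\dd\theta\Bigr|
\biggr\|_m\leq C\,\ell_N\,\varepsilon(u).
\]
\end{lemma}

\begin{proof}
The integral equals $\pi_0(g_z)$, where
$g_z(t)=\Lambda_0(t)^{-1}\int_0^1\alpha_z(\theta)\chi_\theta(t)\dd\theta$. Up to
a translation and a bounded factor, $g_z$ is the convolution of $\chi$ with the
function $\varphi^{-1}\alpha_z(\cdot/\varphi)$, whose $L^2$ norm is at most
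$\varphi^{-1/2}$. By~\eqref{chi} and the inequalities of Cauchy--Schwarz and
Young,
\begin{align*}
\sup|g_z|&\leq C\varphi^{-1/2}h^{\kappa+1/2}\leq C_1\,\varepsilon(u),\\
\mu_0(g_z^2)&\leq Cn\varphi^{-1}h^{2\kappa+2}=Cu^{2\kappa+2}\leq
Cu^\kappa\varepsilon(u)^2 .
\end{align*}
Take $s=\kappa\ln(1/u)/(2C_1\varepsilon(u))$. Since
$\exp(y)-1-y\leq y^2\exp|y|$, we get
\[
\ln\Ex_0\exp\{\pm s\pi_0(g_z)\}\leq s^2\mu_0(g_z^2)\,u^{-\kappa/2}\leq
Cu^{\kappa/2}\ln^2(1/u)\leq C .
\]
Therefore $\Pb_0\bigl(s\max_z|\pi_0(g_z)|>\ln N+y\bigr)\leq C\exp(-y)$ for
$y>0$, and the norm in question is at most $(\ln N+C)/s$.
\end{proof}

\begin{lemma}\label{L3}
Let $Z$ be a statistic with at most $N$ values, and
$p_\theta(z)=\Pb_\theta(Z=z)$. Then
\[
\int_0^1\sum_z\Bigl(\sqrt{p_{\theta+u}(z)}+\sqrt{p_{\theta-u}(z)}
-2\sqrt{p_\theta(z)}\Bigr)^2\dd\theta\leq C\,\ell_N^2\,\varepsilon(u)^2 .
\]
\end{lemma}

\begin{proof}
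The measures $\Pb_\theta$ are equivalent, so we discard the values of zero
probability. Fix $\theta\in[0,1]$ and put
\[
R_\pm=\frac{L_{\theta\pm u}}{L_\theta},\qquad
f_\pm=\frac{\Lambda_{\theta\pm u}}{\Lambda_\theta}-1,\qquad
\beta_\pm=\Ex_\theta(R_\pm-1\mid Z)=\frac{p_{\theta\pm u}(Z)}{p_\theta(Z)}-1 .
\]
We have $|\sqrt{1+\beta}-1-\beta/2|\leq\beta^2/2$ for $\beta\geq-1$. Hence the
sum over $z$ is at most
\begin{equation}\label{lin}
C\,\Ex_\theta(\beta_++\beta_-)^2+C\,\Ex_\theta(R_+-1)^4
+C\,\Ex_\theta(R_--1)^4 .
\end{equation}
For either sign, let $v_j=\mu_\theta(f_\pm^j)$. Then $v_2\leq Cu^{2\kappa+1}$,
$|v_3|\leq Cv_2$ and $v_4\leq C\varphi^{2\kappa}v_2$. By~\eqref{mom} and the
equality $\Ex_\theta R_\pm\pi_\theta(f_\pm)=v_2$,
\begin{align*}
\Ex_\theta(R_\pm-1)^4&=\exp(6v_2+4v_3+v_4)-4\exp(3v_2+v_3)+6\exp(v_2)-3\\
&=v_4+O(v_2^2),\\
\Ex_\theta\bigl(R_\pm-1-\pi_\theta(f_\pm)\bigr)^2&=\exp(v_2)-1-v_2=O(v_2^2).
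\end{align*}
Both quantities are at most $C\varepsilon(u)^2$. Next,
$f_++f_-=\chi_\theta/\Lambda_\theta$ and
\[
\pi_\theta(\chi_\theta/\Lambda_\theta)-\xi_\theta=
\pi_\theta(\chi_\theta/\Lambda_\theta-\chi_\theta/\Lambda_0)
-(\mu_\theta-\mu_0)(\chi_\theta/\Lambda_0).
\]
We have $|\Lambda_\theta-\Lambda_0|\leq C\varphi^\kappa$. By~\eqref{chi}, the
first term on the right has second moment at most
$C\varphi^{2\kappa}u^{2\kappa+1}$ under $\Pb_\theta$. The absolute value of the
second term is at most $Cn\varphi^\kappa h^{\kappa+1}=Cu^{\kappa+1}$.
Consequently
\[
\Ex_\theta(R_++R_--2-\xi_\theta)^2\leq C\varepsilon(u)^2 .
\]
In view of~\eqref{lin}, it remains to prove that
$Q\leq C\ell_N^2\varepsilon(u)^2$, where
\[
Q=\int_0^1\Ex_\theta\,a_Z(\theta)^2\dd\theta,\qquad
a_z(\theta)=\Ex_\theta(\xi_\theta\mid Z=z).
\]

Each $a_z$ is a nonrandom function. It is bounded, because
$\Ex_\theta\xi_\theta^2$ is bounded and
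$p_\theta(z)\geq p_0(z)^2/\Ex_0L_\theta^{-1}$. In particular $Q<\infty$, and
\begin{equation}\label{Q}
Q=\Ex_0\int_0^1a_Z(\theta)^2L_\theta\dd\theta
=\Ex_0\int_0^1a_Z(\theta)\,\xi_\theta\,L_\theta\dd\theta .
\end{equation}
Put $\alpha_z=a_z/\|a_z\|$, with $\alpha_z=0$ if $\|a_z\|=0$, and
\[
\Gamma_l=\max_z\Bigl|\int_0^1\alpha_z(\theta)w_l(\theta)\,\xi_\theta\dd\theta
\Bigr| .
\]
As $|w_l|=1$, Lemma~\ref{L2} gives $\|\Gamma_l\|_m\leq C\ell_N\varepsilon(u)$
for all $l$. Expanding $L_\theta$ in the Walsh basis, we obtain
\[
\Bigl|\int_0^1a_Z\,\xi_\theta L_\theta\dd\theta\Bigr|\leq
\|a_Z\|\sum_l|\hat L_l|\,\Gamma_l\leq
\Bigl(\int_0^1a_Z^2L_\theta\dd\theta\Bigr)^{1/2}M\sum_jb_j
\Bigl(\sum_{l\in B_j}\Gamma_l^2\Bigr)^{1/2}.
\]
We take expectations and use~\eqref{Q} with the Cauchy--Schwarz inequality. Then
we apply H\"older's inequality with $\frac1m+\frac1q+\frac1m=\frac12$ and
Lemma~\ref{L1}. This gives
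\[
Q^{1/2}\leq\|M\|_m\sum_j\|b_j\|_q\,2^{j/2}\sup_l\|\Gamma_l\|_m\leq
C\ell_N\,\varepsilon(u)\sum_j2^{-j\kappa/2}\leq C\ell_N\,\varepsilon(u).
\qedhere
\]
\end{proof}

We return to the theorem. The statistic $W=\varphi^{-1}(Y-\tau^\circ)$ has the
law $G_x$ under $\Pb_{\tau^\circ+\varphi x}$. By~\eqref{Hup},
\begin{equation}\label{apriori}
\He^2(G,G_x)\leq C|x|,\qquad x\in[-2,2]^2 .
\end{equation}
Hence $G$ is the limit in total variation of its convolutions with uniform laws
on small squares, and so it has a density $g$. Put $F=\sqrt g$,
$F_\theta=F(\cdot-\theta e)$ and
\[
\omega_1(u)=\|F_u-F\|,\qquad
\omega_2(u)=\|F_{\theta+u}+F_{\theta-u}-2F_\theta\| .
\]
The last norm does not depend on $\theta$.

We show that~\eqref{apriori} makes the far digits of $W$ irrelevant. Let
$\eta=u^4$, and let $R$ be the smallest multiple of $\eta$ which is at least
$2+Au^{-4}$. Divide $[-R,R]^2$ into squares of side $\eta$, add the complement
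as one more cell, and let $Z$ be the cell which contains $W$. The number of
cells is $N\leq CA^2u^{-16}$, so $\ell_N\leq C\ln A$.

For $|\theta|\leq2$, let $\bar F_\theta$ be equal to
$\eta^{-1}\sqrt{p_\theta(z)}$ on each square $z$, and to zero outside
$[-R,R]^2$. On a square $z$, the value $\sigma$ of $\bar F_\theta$ is the
quadratic mean of $F_\theta$. It is at least the arithmetic mean $\sigma'\geq0$.
Therefore
\[
\int_z(F_\theta-\bar F_\theta)^2=2\eta^2(\sigma^2-\sigma\sigma')\leq
2\eta^2(\sigma^2-\sigma'^2)=\eta^{-2}\int_z\int_z
\bigl(F_\theta(x)-F_\theta(y)\bigr)^2\dd x\dd y .
\]
We sum over the squares and use~\eqref{apriori}. For the outer cell we use
Markov's inequality. This gives
\[
\|F_\theta-\bar F_\theta\|^2\leq\eta^{-2}\int_{[-\eta,\eta]^2}\He^2(G,G_x)\dd x
+\frac A{R-2}\leq Cu^4 .
\]
Thus, for every $\theta\in[0,1]$, the quantity $\omega_2(u)^2$ is at most $Cu^4$
plus twice the integrand of Lemma~\ref{L3}. Integrating over $\theta$, we get
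\begin{equation}\label{om2}
\omega_2(u)\leq C\ln A\,\bigl(u^{1+\kappa/2}+\varphi^\kappa u^{\kappa+1/2}\bigr),
\qquad 0<u\leq1/2 .
\end{equation}

It remains to pass to first differences. The identity
$2(F_u-F)=(F_{2u}-F)-(F_{2u}-2F_u+F)$ gives
$2\omega_1(u)\leq\omega_1(2u)+\omega_2(u)$. We apply it $J$ times, where
$1/2<2^Ju\leq1$. As $\omega_1\leq2$, we obtain
\begin{equation}\label{om1}
\begin{aligned}
\omega_1(u)&\leq4u+C\ln A\sum_{j=0}^{J-1}\Bigl(u\,(2^ju)^{\kappa/2}
+\varphi^\kappa u^{\kappa+1/2}\,2^{-j(1/2-\kappa)}\Bigr)\\
&\leq C\ln A\,\bigl(u+\varphi^\kappa u^{\kappa+1/2}\bigr).
\end{aligned}
\end{equation}
The first geometric sum is bounded because $\kappa>0$, and the second because
$\kappa<1/2$. For $u>1/2$ the final bound is trivial. Since
$\omega_1(u)=\He(G,G_{\pm ue})$, and $e$ is either of the coordinate vectors,
the theorem follows by the triangle inequality.
\end{proof}

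\subsection{An estimator of the arrival times attaining the bound}

Both terms of $\rho_n$ are needed in Theorem~\ref{T1}, and one estimator attains
them together.

\begin{theorem}\label{T2}
Assume $\mathscr A_1$ and $\mathscr A_2$. There is a constant $A_0\geq2$ such
that, for all $n$ and $k$, some estimator $Y_k\in\mathscr E(\TT_k,A_0)$ has an
error law $G$ satisfying
\begin{equation}\label{att}
\int\exp(c|x|)\dd G(x)\leq C,\qquad
\He^2(G,G_x)\geq c\,\rho_n(|x|\wedge1),\quad x\in\RR^2 .
\end{equation}
\end{theorem}

\begin{proof}
Cut the record at the time $T_k$. Each of the two independent parts contains one
whole front, on a known constant background $B\geq\lambda_0$. We extend this
part to the left and to the right by simulated homogeneous Poisson processes,
and obtain a process on $\RR$ with intensity $n\bigl(B+S\psi(t-\tau)\bigr)$,
where $\tau$ is now a scalar. The extension does not require the knowledge of
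$\tau$. We treat the two parts independently. The Hellinger distance of two laws
is at least that of their marginals, so it suffices to construct an equivariant
estimator of the scalar $\tau$ which satisfies~\eqref{att} on $\RR$.

By tossing a coin for every event, split the process into two independent
Poisson processes $X'$ and $X''$ of half the intensity.

\emph{Preliminary estimator.} Let $U$ be uniform on $[0,1]$. Let $V$ be the
smallest point of the lattice $\varphi(U+\mathbb Z)$ at which the likelihood
$L(\cdot)$ of $X'$ is maximal over this lattice. Given $U$, take a lattice point
$\tau^*$ with $|\tau^*-\tau|\leq\varphi$. By~\eqref{psi} and~\eqref{mom},
\[
\Ex_{\tau^*}\Bigl(\frac{L(\tau^*+j\varphi)}{L(\tau^*)}\Bigr)^{1/2}\leq
\exp(-c|j|),\quad j\in\mathbb Z,\qquad
\Ex_{\tau^*}\Bigl(\frac{L(\tau)}{L(\tau^*)}\Bigr)^2\leq C .
\]
The inequalities of Markov and Cauchy--Schwarz give
$\Pb_\tau\bigl(L(\tau^*+j\varphi)\geq L(\tau^*)\bigr)\leq C\exp(-c|j|)$. Hence
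$V$ is almost surely well defined, and $v=(V-\tau)/\varphi$ satisfies
$\Pb_\tau(|v|>y)\leq C\exp(-cy)$. The random lattice is stationary, so the law
of $v$ does not depend on $\tau$. This law has a density $g_0\leq1$, because the
expected number of points of a stationary unit lattice in a Borel set is the
measure of this set. Fix a constant $a\geq2$ such that
$\Pb_\tau(|v|\leq a-1)\geq1/2$.

\emph{The reported value.} Let $Y$ be the time of an event of $X''$ chosen
uniformly among those in $[V-a\varphi,V+a\varphi]$. If there is no such event,
let $Y$ be uniform on this interval. Since $|Y-V|\leq a\varphi$, the first bound
in~\eqref{att} holds. Put
\[
\Lambda(x)=B+S\psi(\varphi x),\qquad I(v)=\int_{v-a}^{v+a}\Lambda(x)\dd x,\qquad
p(v)=\exp\{-n\varphi I(v)/2\}.
\]
Here $p(v)$ is the conditional probability that there is no event. We have
$c\leq I(v)\leq C$ and $p(v)\leq\exp(-a\lambda_0)<1$. The density of
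$(Y-\tau)/\varphi$ does not depend on $\tau$ and equals
$g(x)=\Lambda(x)J_1(x)+J_2(x)$, where
\[
J_1(x)=\int_{x-a}^{x+a}\frac{1-p(v)}{I(v)}\,g_0(v)\dd v,\qquad
J_2(x)=\int_{x-a}^{x+a}\frac{p(v)}{2a}\,g_0(v)\dd v .
\]
The functions $J_1,J_2$ are bounded and Lipschitz, uniformly in $n$, and
$J_1\geq c$ on $[0,1]$.

For $u>0$, the Cauchy--Schwarz inequality gives
\[
u=\int_\RR x\,\bigl(g(x-u)-g(x)\bigr)\dd x\leq C(1+u)\,\He(G,G_u).
\]
Hence $\He^2(G,G_u)\geq c\,(u\wedge1)^2$. This proves the claim if $u\geq1$ or
$\kappa>1/2$. Let now $\kappa<1/2$ and $0<x<u\leq1$. Then $\Lambda(x-u)=B$, and
\[
g(x)-g(x-u)\geq S\psi(\varphi x)J_1(x)-Cu\geq c\,(\varphi x)^\kappa-Cu .
\]
As $g$ is bounded, we obtain
\[
\He^2(G,G_u)\geq c\int_0^u\bigl(g(x)-g(x-u)\bigr)^2\dd x\geq
c\,\varphi^{2\kappa}u^{2\kappa+1}-Cu^3 .
\]
We already know that $u^3\leq u^2\leq C\He^2(G,G_u)$. Therefore
$\rho_n(u)\leq C\He^2(G,G_u)$. Negative translations are covered by the equality
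$\He(G,G_{-u})=\He(G,G_u)$.
\end{proof}

\subsection{Direct and two-step estimators of the positions}

Define the direct and the two-step minimax risks by
\begin{align*}
\mathcal R_{n,K}&=\inf_{\bar\vartheta}\ \sup_{\vartheta\in\Theta}
\bigl(\Ex_\vartheta|\bar\vartheta(X_1,\ldots,X_K)-\vartheta|^2\bigr)^{1/2},\\
\mathcal R^A_{n,K}&=\inf_{Y_k\in\mathscr E(\TT_k,A),\ k\leq K}\
\inf_{\bar\vartheta}\ \sup_{\vartheta\in\Theta}
\bigl(\Ex_\vartheta|\bar\vartheta(Y_1,\ldots,Y_K)-\vartheta|^2\bigr)^{1/2}.
\end{align*}
In the second line the detectors may use different estimators, and the rule
$\bar\vartheta$ may depend on their error laws. Put
\[
r_{n,K}=\min\bigl\{\varphi_nK^{-1/2},\ (\varphi_n/K)^{1/\gamma}\bigr\}.
\]

\begin{theorem}\label{T3}
Assume the conditions $\mathscr A$. There is a constant $n_0$ such that for all
$n\geq n_0$, all $K$ and all $A\geq A_0$,
\[
c\,(nK)^{-1/\gamma}\leq\mathcal R_{n,K}\leq C\,(nK)^{-1/\gamma},\qquad
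\frac{c\,r_{n,K}}{(\ln A)^2}\leq\mathcal R^A_{n,K}\leq C\,r_{n,K}.
\]
\end{theorem}

For fixed $A$, the ratio $\mathcal R^A_{n,K}/\mathcal R_{n,K}$ is therefore
bounded if $\kappa=0$ or $\kappa>1/2$. In the cusp case it has the order
\[
\min\Bigl\{K^{\frac{1-2\kappa}{4\kappa+2}},\
n^{\frac{2\kappa}{(2\kappa+1)^2}}\Bigr\},
\]
and the two regimes meet at $K=n^{4\kappa/(1-4\kappa^2)}$. For example, if
$\kappa=1/4$, the direct rate is $(nK)^{-2/3}$. The two-step rate is
$n^{-2/3}K^{-1/2}$ for $K\leq n^{4/3}$, and $n^{-4/9}K^{-2/3}$ for larger $K$.
The choice $A=T\varphi_n^{-1}$ shows that admitting all equivariant reports with
mean error at most $T$ can gain at most a factor of order $(\ln n)^2$.

\begin{proof}
We treat the two problems together, with the notations
\[
\begin{array}{lll}
\text{direct:}&\varrho(u)=u^\gamma,&u_*=K^{-1/\gamma};\\[2pt]
\text{two-step:}&\varrho(u)=\rho_n(u),&u_*=r_{n,K}/\varphi .
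\end{array}
\]
In both cases the claimed rate is $r=\varphi u_*$, the function $\varrho$ is
convex and increasing, and
\begin{equation}\label{rho}
\frac1K\leq u_*\leq1,\qquad 1\leq K\varrho(u_*)\leq2,\qquad
y\varrho(u)\leq\varrho(yu)\leq y^2\varrho(u)\quad\text{for }y\geq1 .
\end{equation}

\emph{Lower bounds.} The set $\Theta$ contains a product of two discs of fixed
radius. So both sides of every rectangle $\TT_k$ have length at least $c$, and
for $n\geq n_0$ this rectangle contains a closed square of side $4\varphi$. Thus
Theorem~\ref{T1} applies to every $Y_k\in\mathscr E(\TT_k,A)$.

Let $0<u\leq1$, and take $\vartheta_0,\vartheta_1\in\Theta$ with
$|\vartheta_1-\vartheta_0|=\nu\varphi u$, which is possible for $n\geq n_0$.
Then $|\tau_k(\vartheta_1)-\tau_k(\vartheta_0)|\leq\varphi u$ for all $k$. By
Theorem~\ref{T1}, the squared Hellinger distance between the two laws of
$(Y_1,\ldots,Y_K)$ is at most $C(\ln A)^2K\varrho(u)$. By~\eqref{rho}, it is at
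most $1/4$ for $u=cu_*/(\ln A)^2$ with $c$ small. The total variation distance
is then at most $1/2$, and every estimator satisfies
\[
\Ex_{\vartheta_0}|\bar\vartheta-\vartheta_0|
+\Ex_{\vartheta_1}|\bar\vartheta-\vartheta_1|\geq
\tfrac12|\vartheta_1-\vartheta_0| .
\]
This proves the lower bound for $\mathcal R^A_{n,K}$. For $\mathcal R_{n,K}$ we
use~\eqref{Hup} instead of Theorem~\ref{T1}, with $u=cu_*$.

\emph{Upper bounds.} Let $Y_k$ be the estimators of Theorem~\ref{T2}. In the
two-step problem put $Z_k=Y_k$. In the direct problem, let $Z_k$ consist of
$X_k$ and of the auxiliary variables used to compute $Y_k$. Denote by
$Q_{k,\tau}$ the law of $Z_k$. By Theorems~\ref{T1} and~\ref{T2} in the first
case, and by~\eqref{Hup} and~\eqref{Hlow} in the second,
\begin{equation}\label{two}
c\,\varrho(|x|\wedge1)\leq\He^2(Q_{k,\tau},Q_{k,\tau+\varphi x})\leq
C\varrho(|x|),\qquad \tau,\ \tau+\varphi x\in\TT_k .
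\end{equation}
We build the estimator from pairwise tests, by the method of Le~Cam and
Birg\'e~\cite{B83,LC73}. Let $\mathcal N$ be a maximal $r$-separated subset of
$\Theta$.

\begin{lemma}\label{L4}
There is a relation ``$s'$ beats $s$'' on $\mathcal N$, determined by
$Z_1,\ldots,Z_K$, with the following properties. Of any two distinct points, at
least one beats the other. If $\vartheta\in\Theta$, $s\in\mathcal N$ and
$|s-\vartheta|\leq r$, then for all $s'\in\mathcal N\setminus\{s\}$
\[
\Pb_\vartheta(s'\text{ beats }s)\leq C\exp\{-c\,|s'-s|/r\}.
\]
\end{lemma}

\begin{proof}
Put $y=|s'-s|/r$, and let $a_1$ be a large constant.

Suppose first that $|s'-s|>a_1\varphi$. We say that $s'$ beats $s$ if
$\sum_k|Y_k-\tau_k(s')|\leq\sum_k|Y_k-\tau_k(s)|$. By $\mathscr A_3$, this
implies
\[
c_0K|s'-s|\leq2\sum_k|Y_k-\tau_k(s)|\leq
2\sum_k|Y_k-\tau_k(\vartheta)|+2K\varphi/\nu .
\]
By the exponential moment in~\eqref{att} and independence, the probability of
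this event is at most $C^K\exp\{-cK|s'-s|/\varphi\}$. We fix $a_1$ so large that
the factor $C^K$ is absorbed by half of the exponent. As $K/\varphi\geq1/r$, the
required bound follows.

Suppose now that $|s'-s|\leq a_1\varphi$. Let $q_k,q_k',p_k$ be the densities of
$Z_k$ under $s,s',\vartheta$, with respect to a measure dominating the whole
family. We use the bounded statistic $f_k=(q_k'-q_k)/(q_k'+q_k)$, with $0/0=0$,
as in~\cite{S21}. We say that $s'$ beats $s$ if $\sum_kf_k(Z_k)\geq0$. It
suffices to prove the bound for $y$ larger than a constant. Put
\[
\Delta_k=\int\frac{(q_k'-q_k)^2}{q_k'+q_k},\qquad\Delta=\sum_k\Delta_k,\qquad
\eta_k=\He(p_k,q_k),\qquad\eta^2=\sum_k\eta_k^2 .
\]
We have $\Delta_k\geq\He^2(q_k,q_k')$, and the numbers
$x_k=|\tau_k(s')-\tau_k(s)|/\varphi$ do not exceed $a_1/\nu$. By~\eqref{rho},
\eqref{two}, Jensen's inequality and $\mathscr A_3$,
\[
\Delta\geq c\sum_k\varrho(x_k)\geq cK\varrho(c_0yu_*)\geq cy,\qquad
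\eta^2\leq CK\varrho(u_*/\nu)\leq C .
\]
Further, $|f_k|\leq1$, $\int f_kq_k=-\Delta_k/2$ and $\int f_k^2q_k\leq\Delta_k$.
Hence
\[
\Bigl(\int f_k^2p_k\Bigr)^{1/2}\leq\sqrt{\Delta_k}+\eta_k,\qquad
\Bigl|\int f_k(p_k-q_k)\Bigr|\leq\eta_k\bigl(2\sqrt{\Delta_k}+\eta_k\bigr).
\]
So for large $y$ the sum $\sum_kf_k(Z_k)$ has under $\Pb_\vartheta$ mean at most
$-\Delta/2+2\eta\sqrt\Delta+\eta^2\leq-\Delta/4$, and variance at most
$2\Delta+2\eta^2\leq3\Delta$. By Bernstein's inequality, it is nonnegative with
probability at most $\exp(-c\Delta)\leq\exp(-cy)$.
\end{proof}

For $s\in\mathcal N$, let $d(s)$ be the largest distance from $s$ to a point
which beats it, with $d(s)=0$ if there is none. Let $\bar\vartheta$ minimize $d$
over the finite set $\mathcal N$. Take $s\in\mathcal N$ with
$|s-\vartheta|\leq r$. If $\bar\vartheta\neq s$, one of these two points beats
the other, so $|\bar\vartheta-s|\leq\max\{d(s),d(\bar\vartheta)\}=d(s)$. A ball
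of radius $yr$ contains at most $C(1+y)^4$ points of $\mathcal N$. Summing the
bound of Lemma~\ref{L4} over $s'$, we obtain
\[
\sup_{\vartheta\in\Theta}\Pb_\vartheta\bigl(|\bar\vartheta-\vartheta|>yr\bigr)
\leq C\exp(-cy),\qquad y>0 .
\]
This proves both upper bounds.
\end{proof}

\section{On regular estimators}

The usual estimators on a bounded parameter set are equivariant only in the
limit. For them, the method gives a property of the limit law.

\begin{definition}
A sequence $Y_n$ of estimators of $\tau$, based on one record, is regular at
$\tau^\circ$ with limit law $G$ if, for every $x\in\RR^2$, the law of
$\varphi_n^{-1}(Y_n-\tau^\circ)-x$ under $\Pb_{\tau^\circ+\varphi_nx}$ converges
weakly to $G$.
\end{definition}

\begin{theorem}\label{T4}
Assume $\mathscr A_1$ with $0<\kappa<1/2$. Let $Y_n$ be regular at some point,
with a limit law $G$ such that $\int|x|\dd G(x)\leq A$, where $A\geq2$. Then $G$
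has a density $g$, the function $\sqrt g$ has a square integrable weak gradient,
and the Fisher information of $G$ satisfies
\[
4\int_{\RR^2}\bigl|\nabla\sqrt{g(x)}\bigr|^2\dd x\leq C\,(\ln A)^2 .
\]
\end{theorem}

\begin{proof}
The Hellinger distance is lower semicontinuous under weak convergence of its two
arguments. So~\eqref{Hup} implies~\eqref{apriori} for $G$, and $G$ has a density
$g$. Fix $u\leq1/2$ and take the same cells as in the proof of
Theorem~\ref{T1}. They do not depend on $n$, and their boundaries have Lebesgue
measure zero. Hence, for every $\theta\in[-2,2]$ and every cell $z$,
\[
\Pb_{\tau^\circ+\varphi_n\theta e}\bigl(\varphi_n^{-1}(Y_n-\tau^\circ)\in z\bigr)
\longrightarrow G_{\theta e}(z).
\]
By bounded convergence, the inequality of Lemma~\ref{L3} holds for the limit
probabilities, with $\varepsilon(u)$ replaced by its limit $u^{1+\kappa/2}$. The
rest of the proof of Theorem~\ref{T1} uses only this inequality, the
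bound~\eqref{apriori} and the first moment of $G$. It gives~\eqref{om2}
and~\eqref{om1} without the terms containing $\varphi$. Thus
\[
\bigl\|\sqrt{g(\cdot-ue)}-\sqrt g\,\bigr\|\leq Cu\ln A,\qquad u>0,
\]
for both coordinate vectors $e$. The theorem follows from the characterization
of weak derivatives in $L^2$ by bounded difference quotients.
\end{proof}

As an application, let $W^H$ be a two-sided fractional Brownian motion with
Hurst parameter $H=\kappa+1/2$, and put
\[
Z(u)=\exp\Bigl\{W^H(u)-\frac{|u|^{2H}}2\Bigr\},\qquad
\hat u=\arg\max_{u\in\RR}Z(u),\qquad
\tilde u=\frac{\int_\RR uZ(u)\dd u}{\int_\RR Z(u)\dd u}.
\]
For a Poisson process with one cusp of order $\kappa$, Dachian~\cite{D03} proved
that the normalized errors of the MLE and of the BEs converge in law, together
with all moments, to multiples of $\hat u$ and $\tilde u$. The convergence is
uniform on compact sets of the parameter. In our model the multiples do not
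depend on the arrival time. If each of two separated fronts is estimated in this
way from its own part of the record, we obtain regular estimators whose limit
laws have a first moment. Passing to a marginal does not increase the Hellinger
distance. Therefore \emph{for every $H\in(1/2,1)$ the laws of $\hat u$ and
$\tilde u$ have densities with finite Fisher information.}

Theorem~\ref{T4} is false for $\kappa=0$. In this case the error law of the
estimator of Theorem~\ref{T2} does not depend on $n$, by rescaling of time, and
it satisfies $\He^2(G,G_x)\geq c|x|$ for $|x|\leq1$.

\section{Discussions}

Some restriction on the reports is necessary in Theorem~\ref{T3}, because one
real number can encode a whole record. Indeed, let $\iota$ be a Borel injection
of the space of records into $[0,1)$, and replace the first coordinate $y$ of
$Y_k$ by $\varphi\bigl(\lfloor y/\varphi\rfloor+\iota(X_k)\bigr)$. The estimate
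moves by less than $\varphi$, and $X_k$ can be read from it. Theorem~\ref{T1}
shows that in the cusp case no such coding is compatible with equivariance and
an error of optimal order.

Equivariance need not be exact. Suppose that, for each $\tau\in\TT_k$, the law
of the $k$-th report is within total variation distance $1/(8K)$ of the law of a
fixed estimator from $\mathscr E(\TT_k,A)$. Then the total variation distance in
the proof of the lower bound is at most $3/4$, and the bound remains true with a
smaller constant.

The second regime of $r_{n,K}$ is an effect of the discrete nature of the
observations. The term $\varphi_n^{2\kappa}u^{2\kappa+1}$ of $\rho_n$ is the
information carried by one of the roughly $n\varphi_n$ events recorded near the
front, and it disappears as $n\to\infty$. Theorems~\ref{T1} and~\ref{T2} show
that, at very small scales, an equivariant report of optimal order can be worth
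one such event, and no more than a bounded number of them.

We have not treated the boundary case $\kappa=1/2$, and the upper bounds are
proved only for separated fronts. The factor $(\ln A)^2$ is not claimed to be
optimal. It would be interesting to find the largest Fisher information of the
limit law of a regular estimator with a given mean error, and to compare it with
the Fisher informations of $\hat u$ and $\tilde u$.

\begin{thebibliography}{99}

\bibitem{BHO20} Barnes, L.P., Han, Y., \"Ozg\"ur, A. (2019) Lower bounds for
learning distributions under communication constraints via Fisher information.
arXiv:1902.02890.

\bibitem{B83} Birg\'e, L. (1983) Approximation dans les espaces m\'etriques et
th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 181--237.

\bibitem{CDFK22} Chernoyarov, O.V., Dachian, S., Farinetto, C., Kutoyants, Yu.A.
(2022) Estimation of the position and time of emission of a source.
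\emph{Stat. Inference Stoch. Process.}, 25, 61--82.

\bibitem{CDFK} Chernoyarov, O.V., Dachian, S., Farinetto, C., Kutoyants, Yu.A.
(2022) Localization of two radioactive sources on the plane. arXiv:2211.08766.

\bibitem{CDK20} Chernoyarov, O.V., Dachian, S., Kutoyants, Yu.A. (2020) Poisson
source localization on the plane: cusp case. \emph{Ann. Inst. Statist. Math.},
72, 1137--1157.

\bibitem{CK20} Chernoyarov, O.V., Kutoyants, Yu.A. (2020) Poisson source
localization on the plane: the smooth case. \emph{Metrika}, 83, 411--435.

\bibitem{D03} Dachian, S. (2003) Estimation of cusp location by Poisson
observations. \emph{Stat. Inference Stoch. Process.}, 6, 1--14.

\bibitem{DKKN18} Dachian, S., Kordzakhia, N., Kutoyants, Yu.A., Novikov, A.
(2018) Estimation of cusp location of stochastic processes: a survey.
\emph{Stat. Inference Stoch. Process.}, 21, 345--362.

\bibitem{DL93} DeVore, R.A., Lorentz, G.G. (1993) \emph{Constructive
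Approximation.} Springer, Berlin.

\bibitem{FKT20} Farinetto, C., Kutoyants, Yu.A., Top, A. (2020) Poisson source
localization on the plane: change-point case. \emph{Ann. Inst. Statist. Math.},
72, 675--698.

\bibitem{KKNH18} Kordzakhia, N.E., Kutoyants, Yu.A., Novikov, A.A., Hin, L.-Y.
(2018) On limit distributions of estimators in irregular statistical models and
a new representation of fractional Brownian motion. \emph{Statist. Probab.
Lett.}, 139, 141--151.

\bibitem{Kut98} Kutoyants, Yu.A. (1998) \emph{Statistical Inference for Spatial
Poisson Processes.} Springer, New York.

\bibitem{LC73} Le Cam, L. (1973) Convergence of estimates under dimensionality
restrictions. \emph{Ann. Statist.}, 1, 38--53.

\bibitem{S21} Suresh, A.T. (2021) Robust hypothesis testing and distribution
estimation in Hellinger distance. \emph{Proceedings of AISTATS 2021}.

\bibitem{VV} Vempaty, A., Varshney, L.R. (2014) The non-regular CEO problem.
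arXiv:1408.0573.

\bibitem{W26} Weiss, A. (2026) On the suboptimality of rate--distortion-optimal
compression: fundamental accuracy limits for distributed localization.
arXiv:2603.23006.

\bibitem{W04} Weiss, A.J. (2004) Direct position determination of narrowband
radio frequency transmitters. \emph{IEEE Signal Process. Lett.}, 11, 513--516.

\bibitem{Z59} Zygmund, A. (1959) \emph{Trigonometric Series}, Vol.~I. Cambridge
University Press.

\end{thebibliography}

\end{document}
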